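# Phase Retrieval in a Union of Subspaces by Convex Subproblems: The Optimal Tradeoff Between Measurements and Solver Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal in a union of $R$ subspaces of dimension at most $d$ from Gaussian amplitude measurements, with no initial estimate. Put $K=d+\log R$. Asif and Hegde argued that $O(K)$ measurements suffice for alternating minimization once it is started near the signal. Each step of that method solves a least-squares problem over the union, and we determine what this subroutine can do on its own. We give an algorithm that recovers a real signal exactly from $O(K^{3/2}/\sqrt{\log K})$ measurements with a bounded number of least-squares solves, in any ambient dimension. In high dimension, no algorithm that accesses the union by minimizing a bounded number of convex functions over it can use fewer measurements, up to a constant factor. For complex signals, the threshold for constant relative accuracy is $K^2/\log K$. More generally, we find the logarithm of the optimal number of solves, up to constants, as a function of the number of measurements and the model mismatch. With $O(K)$ measurements, exponentially many solves are necessary.

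**Keywords:** alternating minimization, initialization, subspace identification, oracle complexity.

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$ respectively. We observe a nonzero signal $x^*\in\mathbb F^n$ through
$$y=|Ax^*|,$$
where $A$ is an $m\times n$ standard Gaussian matrix. Here *standard Gaussian* means that all real coordinates are independent $\mathcal N(0,1)$ variables. The signal model is
$$\mathcal M=S_1\cup\dots\cup S_R,\qquad \dim S_r\le d,$$
and $K\ge d+\log R$ is an integer. The signal has *mismatch at most $\sigma$* if it lies within $\sigma\|x^*\|$ of $\mathcal M$. Both $\mathcal M$ and $x^*$ are fixed before $A$ is drawn. Error is measured by $\operatorname{dist}(x,x^*)=\min_{|\omega|=1}\|x-\omega x^*\|$.

Asif and Hegde [1] proposed a two-stage method for this problem. Its second stage uses the model only through least-squares problems over $\mathcal M$, which are the decoding problems of linear compressed sensing. Its first stage solves an eigenvalue problem in each of the $R$ subspaces, and their guarantee assumes that this stage succeeds. In most structured models $R$ is exponentially large. We therefore ask whether a solver for the *linear* problem is enough for the phaseless one, and how many measurements this costs.

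We allow a very general solver. In one *call*, an algorithm submits a lower semicontinuous convex function $f:\mathbb F^n\to\mathbb R\cup\{+\infty\}$. It receives the subspace $S_r$ (not its index) on which $\inf f$ is smallest, with ties going to the first in the list. The algorithm knows $A$, $y$ and the parameters. It may be adaptive, randomized and computationally unbounded, but it has no other access to $\mathcal M$. This class contains alternating minimization and projected gradient and power methods. It also contains reweighted least squares, prox-linear methods and PhaseMax constrained to $\mathcal M$.

An algorithm is *successful* on a class of instances if, on each of them, its output satisfies $\operatorname{dist}(\hat x,x^*)\le\|x^*\|/2$ with probability at least $1/2$. Let $Q^*$ be the least number of calls of an algorithm that is successful on all instances with parameters $K,m,n,\sigma$. Define
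$$\kappa(K)=\sigma+\Big(\frac Km\Big)^{1/\beta},\qquad \Lambda(K)=\frac{K\,\kappa(K)^2}{\log(m/K)}.$$
Throughout, $c$ and $C$ denote positive absolute constants.

Our main result, Corollary 4, states that for $K\ge C$, $\kappa(K)\le c$ and $n\ge Cm\log^4m$,
$$\log(2Q^*)\asymp 1+\Lambda(K). \tag{1}$$
The upper bound uses only least-squares calls and holds for every $n$. The lower bound needs no complexity assumption. For $\sigma=0$, (1) gives the following necessary and sufficient conditions.

| Number of calls | Real case | Complex case |
|---|---|---|
| $O(1)$ | $m\gtrsim K^{3/2}/\sqrt{\log K}$ | $m\gtrsim K^2/\log K$ |
| $K^{O(1)}$ | $m\gtrsim K^{3/2}/\log K$ | $m\gtrsim K^2/\log^2K$ |
| $e^{o(K)}$ | $m/K\to\infty$ | $m/K\to\infty$ |

Theorem 2 upgrades the real upper bound to exact recovery. Theorem 5 shows that the exponent $3/2$ persists in the precise setting of [1], where all subspaces have equal dimension and there is no mismatch.

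## 2. Background

With linear measurements, a projection onto the model suffices for recovery from $O(K)$ Gaussian samples [2, 3]. With amplitudes, comparable guarantees are known near the signal [1, 4, 5]. Liu, Ghosh and Scarlett [6] showed that the global maximizer of a truncated spectral objective over a sparse or generative model is a nearly sample-optimal initial estimate. They left open how to find such an estimate in practice. Wang, Lou and Pananjady [7] study the analogous issue for principal component analysis over unions of subspaces.

For $d$-sparse signals, known efficient methods use about $d^2$ measurements; see [8] for a recent account. The evidence for this barrier comes from hardness conjectures in noisy settings [9] and from low-degree polynomials [10]. Phase retrieval does reduce to compressed sensing if the measurement matrix is a designed product of two matrices [11], but that construction does not apply to i.i.d. measurements.

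Our initialization combines two earlier ideas. The first is the null initialization of Chen, Fannjiang and Liu [12], which uses the rows with the smallest amplitudes. The second is the linear anchor of PhaseMax [13, 14]. For unstructured PhaseMax with a random anchor, the real bound of [14] gives order $n^{3/2}$ measurements, and the complex threshold of [15] suggests order $n^2$. We show that these exponents govern every method built from convex subproblems over a union. Replacing an eigenvalue problem by regression also appears in work on sparse principal components [16, 17].

The lower bound is the main contribution, and we know of no earlier one for this class of algorithms. Its proof uses Gordon's inequality [18] and a decomposition of spin systems into product measures, as in Bauerschmidt and Bodineau [19].

## 3. Algorithm

The algorithm has two stages, and both use only least-squares calls.

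- *Initialization.* Rows with small amplitudes are nearly orthogonal to $x^*$. We look for a point of $\mathcal M$ that they nearly annihilate. To exclude zero, we add one linear equation formed from the rows with the largest amplitudes, and we enumerate coarse guesses of their phases.
- *Refinement.* In the real case with $\sigma=0$, we then run the descent of [1] on the same measurements.

**Algorithm 1 (Least-squares initialization).** The constants $C_0\in\mathbb N$ and $C_1$ are absolute.

1. Let $I$ index the $s=C_0K$ smallest entries of $y$. Let $J$ index the $k=\lceil C_1\Lambda(K)\rceil$ largest.
2. Let $\Omega=\{\pm1\}$ if $\mathbb F=\mathbb R$, and $\Omega=\{\pm1,\pm i\}$ if $\mathbb F=\mathbb C$. For each $p\in\Omega^J$ with first entry $1$, minimize over $x\in\mathcal M$
$$f_p(x)=\|A_Ix\|^2+\big|k^{-1/2}p^*A_Jx-1\big|^2 .$$
3. Let $x$ be the minimizer with the smallest value. Output $x^0=x\,\|y\|/\|Ax\|$.

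**Algorithm 2 (Descent [1]).** For $t=0,\dots,T-1$, set
$$x^{t+1}=\arg\min_{x\in\mathcal M}\|Ax-\operatorname{sign}(Ax^t)\circ y\|.$$

## 4. Analysis

We use five standard facts [18, 20, 21, 22]. The symbol $\|\cdot\|_{\psi_2}$ is the subgaussian norm, and $g,g',g''$ denote independent standard Gaussians of the appropriate size.

- **(F1)** Let $A$ be standard Gaussian with $N$ rows, and fix a subspace of dimension at most $d$. With probability at least $1-2e^{-u}$, every $v$ in it satisfies $\big|\|Av\|-\sqrt{\beta N}\|v\|\big|\le C\sqrt{d+u}\,\|v\|$.
- **(F2)** If $\phi$ has density $e^{-U}$ with $\nabla^2U\succeq I/2$, and $F$ is $1$-Lipschitz, then $\|F(\phi)-\mathbb EF(\phi)\|_{\psi_2}\le C$.
- **(F3)** (Talagrand.) If $z$ has independent coordinates with $|z_i|\le\tau$, and $F$ is convex and $1$-Lipschitz, then $\|F(z)-\mathbb EF(z)\|_{\psi_2}\le C\tau$.
- **(F4)** (Gordon.) If $\Gamma$ is real standard Gaussian with $D$ columns, and $\mathcal T$ is a compact set of unit vectors, then $\mathbb E\min_{w\in\mathcal T}\|\Gamma^Tw\|\ge\sqrt{D-1}-\mathbb E\max_{w\in\mathcal T}\langle w,g\rangle$.
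- **(F5)** (John.) A convex body in $\mathbb R^n$ contains an ellipsoid whose dilation by $n$ about its center contains the body. For a symmetric body, a centered ellipsoid and the factor $\sqrt n$ suffice.

### 4.1 Analysis of Initialization

**Theorem 1.** *Suppose that $x^*$ has mismatch at most $\sigma$ and that $\kappa=\kappa(K)\le c$. Algorithm 1 makes at most $4^{C_1\Lambda(K)}$ calls, and only one if $C_1\Lambda(K)\le1$. With probability at least $1-Ce^{-K}$,*
$$\operatorname{dist}(x^0,x^*)\le C\kappa\|x^*\|.$$

**Proof.** The number of calls is $(2\beta)^{k-1}$. We choose $C_0$ first, then $C_1$, and finally $c$, small enough that $k\le K\le s\le m/2$.

Normalize $\|x^*\|=1$ and put $z=Ax^*$. Write points of $\mathcal M$ as $tx^*+h$ with $h\perp x^*$. These vectors $h$ form a union of $R$ subspaces of dimension at most $d$. The action of $A$ on them is independent of $z$, and hence of $I$ and $J$. Apply (F1) with $u=2K$ and take a union bound. For $C_0$ large, all such $h$ satisfy
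$$\tfrac12\sqrt s\|h\|\le\|A_Ih\|\le2\sqrt s\|h\|,\qquad \|A_Jh\|\le2\sqrt s\|h\|,\qquad\|Ah\|\le2\sqrt m\|h\|. \tag{2}$$
We have $\Pr(y_i\le u)\ge cu^\beta$ for $u\le1$, and $\Pr(y_i\ge u)\ge ce^{-u^2}$. Chernoff's bound therefore gives
$$\max_{i\in I}y_i\le C\kappa,\qquad\min_{i\in J}y_i\ge\tfrac12\sqrt{\log(m/K)},\qquad\|y\|\ge\tfrac12\sqrt m. \tag{3}$$
Together, (2) and (3) fail with probability at most $Ce^{-K}$.

Rescaling the point of $\mathcal M$ nearest to $x^*$ gives $\bar x=x^*+\bar h\in\mathcal M$ with $\bar h\perp x^*$ and $\|\bar h\|\le2\sigma$. By (2) and (3), each of $\|z_I\|$, $2\|A_I\bar x\|$ and $2\|A_J\bar h\|$ is at most $b=C_2\sqrt s\,\kappa$, where $C_2$ does not depend on $C_1$. Put
$$\Theta=k^{-1/2}\|y_J\|_1\ge\tfrac12\sqrt{C_1K}\,\kappa,\qquad r=b/\Theta.$$
We choose $C_1$ so that $r\le1/10$.

Round the phases of $z_J$ to $\Omega$, and multiply by an element of $\Omega$ to make the first entry $1$. The resulting $p$ satisfies
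$$k^{-1/2}|p^*A_J\bar x|\ge\Theta/\sqrt2-b/2\ge\Theta/2.$$
A scalar multiple of $\bar x$ therefore cancels the second term of $f_p$ and has $f_p\le r^2$.

The selected point $x=tx^*+h$ thus has objective value at most $r^2$. The first term of its objective gives
$$\tfrac12\sqrt s\|h\|\le r+|t|b=r(1+|t|\Theta). \tag{4}$$
The second term gives
$$1-r\le|t|\Theta+2\sqrt s\|h\|\le|t|\Theta+4r(1+|t|\Theta),$$
so $|t|\Theta\ge1/3$. Substituting in (4) yields $\|h\|\le8C_2\kappa|t|$. Finally, (2) and (3) give $\|Ax\|=|t|\,\|y\|(1+O(\kappa))$, which proves the claim. ∎

### 4.2 Analysis of Descent

We follow the phase-noise argument of [1]. We prove the bound on the phase noise in the form that we need, with a contraction factor that tends to zero.

**Theorem 2.** *Let $\mathbb F=\mathbb R$, $\sigma=0$ and $m\ge CK$. With probability at least $1-Ce^{-K}-1/m$, Algorithm 2 started from Algorithm 1 returns $\pm x^*$ after $T=\lceil C\log m/\log(m/K)\rceil$ steps. In particular, if also $K\ge2$ and $m\ge CK^{3/2}/\sqrt{\log K}$, a bounded number of least-squares calls recovers $x^*$ exactly.*

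**Proof.** Normalize $\|x^*\|=1$. Up to sign, Theorem 1 gives $\|x^0-x^*\|\le\delta=C\kappa$, where $\kappa=K/m$. Put $j=\lceil7\delta^{2/3}m\rceil\ge K$.

Apply (F1) with a union bound over subspaces and sets of rows. With probability $1-Ce^{-K}$, all $v\in\mathcal M+\mathbb Rx^*$ and all sets $E$ of at most $j$ rows satisfy
$$\tfrac12\sqrt m\|v\|\le\|Av\|\le2\sqrt m\|v\|,\qquad\|A_Ev\|\le C\sqrt{j\log(em/j)}\,\|v\|.$$
With the same probability, at most $3\delta^{2/3}m$ amplitudes are below $\delta^{2/3}$.

Suppose that $v=x^t-x^*$ has norm at most $\delta$, and let $E$ be the set of wrong signs in $Ax^t$. Each $i\in E$ has $y_i\le|(Av)_i|$. Hence
$$|E|\le3\delta^{2/3}m+4m\delta^2/\delta^{4/3}\le j.$$
The phase noise $e=\operatorname{sign}(Ax^t)\circ y-Ax^*$ satisfies $\|e\|\le2\|A_Ev\|$. Since $x^*$ is feasible, $\|A(x^{t+1}-x^*)\|\le2\|e\|$. For $\kappa$ small enough, this gives
$$\|x^{t+1}-x^*\|\le C\sqrt{(j/m)\log(em/j)}\,\|v\|\le\kappa^{1/4}\|v\|.$$

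With probability $1-1/m$, every $y_i$ is at least $m^{-2}$. Once $\|v\|<m^{-5/2}/2$, all signs are then correct and the next iterate is $x^*$. ∎

### 4.3 Analysis of Arbitrary Convex Subproblems

We hide the true subspace among random decoys. A call reveals it only if it meets a convex sublevel set that all the decoys miss. Given the data, $Ax^*$ is a random extreme point of the box $\{z:|z_i|\le y_i\}$. A convex set that captures a noticeable fraction of these points must come close to most of the solid box. The box is thin in only a few directions, so a random $d$-dimensional subspace then meets the set as well.

**Theorem 3.** *Let $d\ge16$, $R\ge2$, $\sigma\in[0,1]$, $m\ge Cd$ and $n\ge Cm\log^4m$. Suppose that an algorithm with $Q$ calls is successful for all unions of $R$ subspaces of dimension at most $d$ and all signals with mismatch at most $\sigma$. Then*
$$Q\ge c\min\{R,\ e^{c\Lambda(d)}\}.$$

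**Corollary 4.** *If $K\ge C$, $\kappa(K)\le c$ and $n\ge Cm\log^4m$, then $\log(2Q^*)\asymp1+\Lambda(K)$.*

**Proof of Corollary 4.** Theorem 1 gives the upper bound. For the lower bound, apply Theorem 3 with $d=\lfloor K/2\rfloor$ and $R=\lfloor e^{K/2}\rfloor$. Then use $\Lambda(d)\asymp\Lambda(K)\le K$ and the fact that $Q^*$ is a positive integer. ∎

**Proof of Theorem 3.** Let $X$ be standard Gaussian in $\mathbb F^n$, and set
$$x^*=X/\sqrt{\beta n},\qquad X'=X+\tfrac\sigma2g',\qquad S_R=\mathbb FX'. \tag{5}$$
The decoys $S_1,\dots,S_{R-1}$ are independent, uniformly random $d$-dimensional subspaces. The mismatch is at most $\sigma$ whenever $\|g'\|\le2\|X\|$, which has probability at least $0.99$. So the algorithm is accurate with probability at least $0.49$. We fix its random bits so that this remains true.

In the *null run*, the algorithm receives the same $(A,y)$, but the solver uses only the decoys. We stop this run after $Q$ calls. If $f_t$ is its $t$-th query, put
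$$B_t=\Big\{x:\ f_t(x)<\min_{r<R}\inf_{S_r}f_t\Big\}.$$
This set is convex and misses every decoy, so $0\notin B_t$. The true run equals the null run unless $S_R$ meets some $B_t$.

*The null output is inaccurate.* Given $A$, the component of $X$ in $\ker A$ is independent of the other component, of $y$, and of the decoys. The direction $v$ of the null output therefore satisfies $\mathbb E|v^*X|^2\le\beta(m+1)$. Accuracy requires $|v^*X|\ge\|X\|/2$, which has probability at most $Cm/n\le0.01$. Consequently,
$$\Pr(S_R\text{ meets some }B_t)\ge0.48. \tag{6}$$

*A fresh decoy rarely meets these sets.* Let $q_t$ be the conditional probability, given $A$, $y$ and the decoys, that an independent decoy meets $B_t$. We claim that
$$\mathbb E\max_tq_t\le Q/R. \tag{7}$$
Run the algorithm on $(A,y)$ with $R$ independent decoys, and then delete one chosen uniformly. With probability at least $1-Q/R$, the deleted decoy was never returned. In that case the run on the remaining list is unchanged, and the deleted decoy misses all its sets $B_t$. The deleted decoy is independent of the remaining list, so (7) follows.

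It remains to compare $S_R$ with a fresh decoy, which Lemmas 1 and 2 below do. Take $D=d$, and suppose that the event $\mathcal E$ of Lemma 2 holds and $q_t\le1/2$. If $B_t$ is nonempty, apply the two lemmas to the cone $\bigcup_{\lambda>0}\lambda B_t$. They show that $S_R$ meets $B_t$ with conditional probability at most $Ce^{-c\Lambda(d)}$. By (6) and (7),
$$0.48\le0.1+2Q/R+CQe^{-c\Lambda(d)},$$
which proves the theorem. ∎

Below, a *cone* is a nonempty set closed under addition and positive scaling. We write $\Delta(x,\mathcal C)$ for the Euclidean distance from $x$ to a cone $\mathcal C$. This function is convex, positively homogeneous and $1$-Lipschitz. We regard $\mathbb F^n$ as a real Euclidean space.

**Lemma 1.** *Let $D\ge16$. If the span of $D$ independent standard Gaussian vectors misses a cone $\mathcal C$ with probability at least $1/2$, then $\mathbb E\,\Delta(g,\mathcal C)\ge\sqrt D/2$.*

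**Proof.** Let $\Gamma$ have these vectors as its real columns. Let $\mathcal T$ be the set of unit vectors $w$ with $\langle w,\cdot\rangle\le0$ on $\mathcal C$. If the span misses $\mathcal C$, a separating hyperplane gives $w\in\mathcal T$ with $\Gamma^Tw=0$. So $Z=\min_{w\in\mathcal T}\|\Gamma^Tw\|$ vanishes with probability at least $1/2$.

The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le1$, and hence $\mathbb EZ\le\sqrt2$. Also $\langle w,g\rangle\le\Delta(g,\mathcal C)$ for $w\in\mathcal T$. By (F4),
$$\mathbb E\,\Delta(g,\mathcal C)\ge\sqrt{D-1}-\sqrt2\ge\sqrt D/2.\qquad∎$$

**Lemma 2.** *Let $D\ge16$, $\sigma\in[0,1]$, $m\ge CD$ and $n\ge Cm\log^4m$, and let $X'$ be as in (5). There is an event $\mathcal E$, determined by $(A,y)$ and of probability at least $0.9$, on which every cone $\mathcal C$ with $\mathbb E\,\Delta(g,\mathcal C)\ge\sqrt D/2$ satisfies*
$$\Pr\Big(\min_{|\omega|=1}\Delta(\omega X',\mathcal C)\le1\ \Big|\ A,y\Big)\le Ce^{-c\Lambda(D)}.$$

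**Proof.** Write $\kappa=\kappa(D)$ and $\Lambda=\Lambda(D)$. For a small absolute constant $a$, put
$$G=\frac{AA^*}{\beta n},\qquad\epsilon=C\sqrt{m/n},\qquad\eta=a(D/m)^{1/\beta},\qquad\tau=8\sqrt{\log(m/D)}.$$
By the assumption on $n$, we may take $\epsilon\log^2m$ to be as small a constant as we wish.

*Step 1: the event.* Let $\mathcal E$ be the event that $\|G^{-1}-I\|\le\epsilon$, that $\|y\|_\infty\le C\sqrt{\log m}$, and that
$$\sum_i\mathbb E_g\big[\eta^2|g|^2\,1\{\eta|g|>y_i/10\}\big]\le\frac{\eta^2D}{100}, \tag{8}$$
$$\sum_iy_i^2\,1\{y_i>\tau\}\le\Big(\frac a{1000}\Big)^2\kappa^2D. \tag{9}$$
The first condition follows from (F1). With high probability $\|x^*\|\in[1/2,2]$. Given such an $x^*$, the $y_i$ have Gaussian tails and satisfy $\Pr(y_i\le u)\le Cu^\beta$. This gives the bound on $\|y\|_\infty$.

The left side of (8) then has mean at most $Cm\eta^{2+\beta}=Ca^\beta\eta^2D$. The left side of (9) has mean at most $Cme^{-\tau^2/16}=Cm(D/m)^4$, whereas $\kappa^2D\ge m(D/m)^3$. Choose $a$ small and then $m/D$ large. Markov's inequality gives $\Pr(\mathcal E)\ge0.9$. From now on we condition on $(A,y)\in\mathcal E$.

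*Step 2: the posterior.* Let $z=Ax^*$, let $P$ be the projector onto $\ker A$, and put $L=A^*G^{-1}/\sqrt{\beta n}$. Then $\|L\|\le\sqrt2$ and $LL^*\succeq(I-P)/2$. Moreover,
$$X'=Lz+Pg+\tfrac\sigma2g' \tag{10}$$
in distribution, with $z,g,g'$ independent.

The vector $z$ has density proportional to $\exp(-z^*G^{-1}z/2)$ with respect to the uniform measure on $\{z:|z|=y\}$. Since $\|z\|$ is fixed, this density is also proportional to $\exp(z^*Hz/2)$, where
$$H=(1+\epsilon)I-G^{-1},\qquad0\preceq H\preceq2\epsilon I.$$

Let $\phi$ be $H^{1/2}z$ plus an independent standard Gaussian vector, and put $u=H^{1/2}\phi$. The joint density of $(\phi,z)$ is proportional to $\exp(-\|\phi\|^2/2+\operatorname{Re}u^*z)$. Given $\phi$, the coordinates $z_i=y_i\omega_i$ are therefore independent. The phase $\omega_i$ has density
$$\pi_i(\omega)\propto\exp(y_i\operatorname{Re}\bar u_i\omega)$$
with respect to the uniform law on unit scalars.

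The marginal density of $\phi$ is even. Its negative logarithm has Hessian
$$I-H^{1/2}\operatorname{Cov}(z\mid\phi)H^{1/2}\succeq(1-2\epsilon\|y\|_\infty^2)I\succeq I/2.$$
By (F2), $\|u\|_\infty\le C\sqrt{\epsilon\log m}$ with probability at least $1/2$. Hence the event $\mathcal H=\{\max_iy_i|u_i|\le1/2\}$ has probability at least $1/2$.

*Step 3: the mean distance is large.* Put $F=\Delta(\cdot,\mathcal C)$, $Y=F(X')$ and $\mu=\mathbb EY$. We compare $z$ with a truncated Gaussian vector. Independently of $\phi$, set
$$\xi_i=\eta g_i''\,1\{\eta|g_i''|\le y_i/10\}.$$
On $\mathcal H$ we have $\pi_i\ge1/e$. Therefore
$$\pi_i(\omega)+\beta\operatorname{Re}(\bar\omega\xi_i)/y_i$$
is a probability density. Draw $\phi$ conditioned on $\mathcal H$, and then draw the phases independently from these perturbed densities.

The $\xi_i$ are independent and centered, so $z$ has exactly its posterior law given $\mathcal H$. The perturbation shifts the mean of $z_i$ by $\xi_i$. The unperturbed mean is odd in $\phi$, and $\mathcal H$ is symmetric. In this coupling we thus have $\mathbb E[z\mid\xi]=\xi$. Jensen's inequality and (8) give
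$$\mathbb E[Y\mid\mathcal H]\ge\mathbb EF\big(L\xi+Pg+\tfrac\sigma2g'\big)\ge\mathbb EF\big(\eta Lg''+Pg+\tfrac\sigma2g'\big)-\tfrac{\sqrt2}{10}\,\eta\sqrt D .$$

Put $\nu=\sqrt{\eta^2+\sigma^2}$. The last Gaussian vector has covariance at least $(\nu/2)^2I$. By Jensen's inequality and homogeneity, its expected distance to $\mathcal C$ is at least $(\nu/2)\,\mathbb EF(g)\ge\nu\sqrt D/4$. Since $Y\ge0$ and $\Pr(\mathcal H)\ge1/2$,
$$\mu\ge\frac{\nu\sqrt D}{20}\ge\frac a{30}\,\kappa\sqrt D. \tag{11}$$

*Step 4: the distance concentrates.* Define $\tilde Y$ like $Y$, but set to zero in (10) the coordinates of $z$ with $y_i>\tau$. By (9) and (11), $|Y-\tilde Y|\le\mu/16$. Put $\Phi(z)=\mathbb E[\tilde Y\mid z]$ and $\Psi(\phi)=\mathbb E[\Phi(z)\mid\phi]$. We bound three fluctuations.

- By (F2), $\|\tilde Y-\Phi\|_{\psi_2}\le C$.
- The function $\Phi$ is convex and $\sqrt2$-Lipschitz, and it depends only on coordinates bounded by $\tau$. By (F3), $\|\Phi-\Psi\|_{\psi_2}\le C\tau$ conditionally on $\phi$.
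- We have $\nabla\Psi=H^{1/2}\operatorname{Cov}(z,\Phi\mid\phi)$. Its norm is at most $\sqrt{2\epsilon}\,\|y\|_\infty\cdot C\tau\le C\tau$. By (F2), $\|\Psi-\mathbb E\Psi\|_{\psi_2}\le C\tau$.

Adding these bounds and using (11), we obtain
$$\Pr(|Y-\mu|\ge\mu/4)\le2\exp(-c\mu^2/\tau^2)\le2e^{-c\Lambda}. \tag{12}$$

*Step 5: all global phases.* The posterior of $X'$ is invariant under multiplication by unit scalars. By (12), except with probability $16e^{-c\Lambda}$, every eighth root of unity $\zeta\in\mathbb F$ satisfies $F(\zeta X')\in[3\mu/4,5\mu/4]$. This covers both signs in the real case.

In the complex case, write $\omega=\zeta e^{-i\theta}$ with $|\theta|\le\pi/8$. Then $\zeta\cos\theta=\omega+i\zeta\sin\theta$. Subadditivity of $F$ gives
$$F(\omega X')\ge\big(\tfrac34\cos\tfrac\pi8-\tfrac54\sin\tfrac\pi8\big)\mu\ge\mu/5.$$
By (11), $\mu\ge c\sqrt\Lambda$. So $\mu/5>1$ unless $\Lambda$ is bounded by a constant, in which case the lemma is trivial. ∎

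### 4.4 Analysis for Subspaces of Equal Dimension

In the proof of Theorem 3 the true subspace is smaller than the decoys. We now remove this feature. The hard instance becomes a union of $R$ independent, uniformly random subspaces.

**Theorem 5.** *Let $\mathbb F=\mathbb R$, $\sigma=0$, $R\ge2$, $16\le D\le d\le m/C$ and $n\ge Cm\log^4m$. If an algorithm with $Q$ calls is successful for all unions of $R$ subspaces of dimension exactly $d$, then*
$$Q\ge c\min\{R^{c/D}/n,\ e^{c\Lambda(D)}\}.$$

For example, let $n$ be polynomial in $K$, and take $d=D=\lfloor K/\log^2K\rfloor$ and $R=\lfloor e^{K/2}\rfloor$. Then polynomially many calls require $m\gtrsim K^{3/2}/\log^4K$.

**Proof.** Repeat the proof of Theorem 3 with $S_R=\mathbb RX+W$. Here $W$ is the column space of an independent $n\times(d-1)$ standard Gaussian matrix $\Gamma$. Statements (6) and (7) are unchanged, and (6) forces $Q\ge1$.

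Suppose that the claimed bound fails, and put $p=1/(10Q)$. If its constant $c$ is small enough, Lemma 3 below applies to this $p$, and $Q(n/p)^{CD}/R\le0.1$. By (7), all $q_t$ are then below $(p/n)^{CD}$ except with probability $0.1$. When this holds together with $\mathcal E$, Lemma 3 shows that $S_R$ meets each $B_t$ with conditional probability less than $p$. The left side of (6) is then at most $0.1+0.1+Qp=0.3$, a contradiction. ∎

**Lemma 3.** *In this setting, condition on $(A,y)\in\mathcal E$. Let $B$ be convex with $0\notin B$, and let $p\ge C_3e^{-c\Lambda(D)}$ for a large constant $C_3$. If $\mathbb RX+W$ meets $B$ with probability at least $p$, then a uniformly random $d$-dimensional subspace meets $B$ with probability at least $(p/n)^{CD}$.*

**Proof.** Let $\mathcal C=\bigcup_{\lambda>0}\lambda B$. A subspace meets $B$ exactly when it meets $\mathcal C$. By (10) and (F1), $\|[X,\Gamma]\|\le C\sqrt n$ except with probability $Ce^{-cn}\le Ce^{-c\Lambda(D)}$.

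We need one small-ball bound. Let $M$ be a square matrix of order at most $d$. Suppose its columns are independent standard Gaussians, except possibly for one fixed column of norm at least $1$. Then
$$\Pr(s_{\min}(M)\le t)\le Cd^{3/2}t. \tag{13}$$
Indeed, this event forces some column to lie within $\sqrt d\,t$ of the span of the others. For a Gaussian column, that has probability at most $\sqrt d\,t$. For the fixed column the span is a uniform hyperplane, so the probability is at most $Cdt$.

*Step 1: $\mathcal C$ has fewer than $d$ thin directions.* Define the seminorm
$$\|w\|_{\mathcal C}=\sup\{|\langle w,v\rangle|:v\in\mathcal C,\ \|v\|=1\}.$$
Apply (F5) modulo its kernel. This gives $\Sigma\succeq0$ with $\|\Sigma w\|\le\|w\|_{\mathcal C}\le\sqrt n\|\Sigma w\|$.

Suppose that $\Sigma$ has $d$ eigenvalues at most $p/n^4$, with eigenvectors spanning $N$. Every unit vector $v\in\mathcal C$ then has $\|P_Nv\|\le p/n^{7/2}$. If $\mathbb RX+W$ meets $\mathcal C$ and $\|[X,\Gamma]\|\le C\sqrt n$, it follows that
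$$s_{\min}(P_N[X,\Gamma])\le Cp/n^3.$$
Lemma 2, applied to the cone $N^\perp$, gives $\|P_NX\|\ge1$ except with probability $Ce^{-c\Lambda(D)}$. By (13),
$$p\le Cp/n^{3/2}+Ce^{-c\Lambda(D)}<p,$$
a contradiction. Hence there is a subspace $N$ of dimension $d-1$ such that $\|w\|_{\mathcal C}\ge(p/n^4)\,\Delta(w,N)$ for all $w$.

*Step 2: $\mathcal C+W$ contains a ball.* By (13), except with probability $p/100$, we have $s_{\min}(P_N\Gamma)\ge p/n^2$ and $\|\Gamma\|\le C\sqrt n$. A unit vector $w\perp W$ satisfies $\Gamma^TP_Nw=-\Gamma^TP_{N^\perp}w$. This forces $\Delta(w,N)\ge p/n^3$, and so $\|w\|_{\mathcal C}\ge\gamma:=p^2/n^7$.

It follows that every unit vector $w$ has $\|P_Ww\|\ge\gamma/4$ or $\|w\|_{\mathcal C}\ge\gamma/4$. The part of the closure of $\mathcal C+W$ inside the unit ball therefore has width at least $\gamma/4$ in every direction. By (F5), $\mathcal C+W$ contains a ball of radius $r=p^2/n^9$ whose center $v_0$ has norm at most $1$.

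*Step 3: $\mathcal C+W$ has noticeable Gaussian measure.* If $W$ meets $\mathcal C$ with probability at least $p/2$, we are done. Otherwise, the symmetry of $X$ gives $\Pr(X\in\mathcal C+W)\ge p/4$. So, with probability at least $p/10$ over $W$, the conclusion of Step 2 holds and
$$\Pr(X\in\mathcal C+W\mid W)\ge p/8.$$
Fix such a $W$ and put $\rho=r/n$. We claim that
$$\Pr(g\in\mathcal C+W\mid W)\ge\tfrac12(\rho/3)^D. \tag{14}$$

This is clear if $\mathcal C+W=\mathbb R^n$. Otherwise,
$$\mathcal C'=\{x\ne0:\ \text{the ball of radius }\rho\|x\|\text{ about }x\text{ lies in }\mathcal C+W\}$$
is a cone. If $X\in\mathcal C+W$ and $\|X\|\le n-1$, then $X+v_0\in\mathcal C'$. Thus $\Delta(X,\mathcal C')\le1$ with probability at least $p/10$. For $C_3$ large, Lemma 2 forces $\mathbb E\,\Delta(g,\mathcal C')<\sqrt D/2$. By Lemma 1, a uniformly random $D$-dimensional subspace meets $\mathcal C'$ with probability at least $1/2$.

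A uniform unit vector of that subspace lies within $\rho$ of any given unit vector of it with probability at least $(\rho/3)^D$. Its marginal law is uniform on the sphere of $\mathbb R^n$. This proves (14).

Finally, $\mathbb Rg+W$ is a uniformly random $d$-dimensional subspace, and it meets $\mathcal C$ whenever $g\in\mathcal C+W$. This has probability at least $(p/20)(\rho/3)^D\ge(p/n)^{CD}$. ∎

## 5. Discussion of Results

**The role of the eigenvalue step.** Suppose that one can minimize $\|A_Ix\|$ over the *unit vectors* of $\mathcal M$, which is not a convex call. In the notation of Theorem 1, the minimum is at most $b/2$, so (2) gives $\|h\|\le3C_2\kappa$ for the minimizer. One such step therefore initializes the descent from $O(K)$ measurements, as in [6, 12]. By Corollary 4, replacing it with convex calls at the same sample size takes $e^{\Omega(K)}$ of them.

**Mismatch.** The term $\sigma$ in (1) does not decay with $m$. When $m$ is polynomial in $K$ and $n\ge Cm\log^4m$, polynomially many calls tolerate a mismatch of only $K^{-1/2}$, up to logarithmic factors.

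**Sparse signals.** For real $d$-sparse signals, $K=O(d\log(en/d))$. Theorem 2 reduces phase retrieval from $O((d\log(en/d))^{3/2})$ measurements to a bounded number of best-subset regressions. This is not a polynomial-time algorithm, since the first regression is ill-conditioned on the model and no efficient solver for it is known.

**Limitations.** Our lower bounds concern algorithms that access the model through calls. They do not restrict a method that exploits the description of a particular union. Corollary 4 is tight in the single parameter $K$, and we have not determined the dependence on $d$ and $R$ separately. Theorem 5 covers only the real case. It loses logarithmic factors in the threshold for polynomially many calls, and it loses more when the number of calls is larger.
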